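# FIXED SWEEP ORDERS IN SPACE-ALTERNATING ALGORITHMS: A BARRIER UNDER COORDINATEWISE CURVATURE BOUNDS, AND ITS REMOVAL BY GAUSSIAN COMPLETE DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With Gaussian complete-data spaces, the space-alternating generalized EM (SAGE) algorithm for $p$ superimposed signals takes a gradient step in one parameter at a time. Drawing that parameter at random improves the worst-case bound of simultaneous EM by a factor of order $p$. We ask whether an order fixed in advance can secure this gain. We consider unconstrained concave log-likelihoods, scalar updates with a constant step size, and sweeps that visit every parameter once.

Suppose first that only the curvature in each separate parameter is bounded. Then for every cycle of $Q\le e^{cp}$ sweeps, every step size in $(0,1]$, and every running time, some likelihood has error within a factor $O(\log pQ)$ of the EM bound.

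Suppose instead that the parameters share one linear Gaussian complete-data space, observed through any log-concave channel. Then one cycle of $2p$ sweeps, depending only on $p$, attains the randomized bound within a factor $O(\log^8p)$. This holds from the end of the first cycle, with the initial distance to the optimum replaced by the largest distance of an iterate. For a given signal matrix, a cycle of two sweeps suffices.

## INTRODUCTION

Fessler and Hero [1] enlarged the EM method in two ways. The measurement may be a random function of the complete-data space (CDS), and the CDS may change as different parameters are updated. For two superimposed signals in Gaussian noise, they showed that the resulting SAGE algorithm beats the EM algorithm of [2]. Their wider aim was to infer the speed of an algorithm, even after finitely many iterations, from the information that each CDS carries.

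With many signals one must also choose an order of updates. The information in a parameter's CDS bounds the curvature of the log-likelihood in that parameter. For a random order, these bounds alone guarantee a large gain over EM [3, 4]. For the cyclic order they do not. Sun and Ye [5] found quadratics on which it is slower than the random order by a factor of order $p^2$, and two symmetrized orders fare no better [6]. Sun and Ye asked whether every deterministic variant suffers a large gap, or whether some variant comes close to the random one.

We answer this question, up to logarithmic factors, for predetermined cycles of at most exponentially many sweeps with a constant step size. The answer depends on the complete data.

- Under coordinatewise curvature bounds alone, a cycle of $Q\le e^{cp}$ sweeps can guarantee a gain of only $O(\log pQ)$ over EM (Theorem 1). This covers, for example, pseudorandom reshuffling with a known seed.
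- If the bounds come from one joint Gaussian CDS with a log-concave channel, a single short cycle recovers the randomized gain, up to logarithms, on all such problems at once (Theorem 2).

The lower bounds of [5, 6] are larger than ours, but each treats particular orders. Oracle bounds that separate deterministic from randomized methods [7] let the dimension grow with the running time. In Theorem 1 the dimension is $p$ and the running time is unrestricted. Oswald and Zhou [8] bound the rates of shuffled and once-reordered sweeps on quadratics, with a loss that can still be of order $p^2$. Freshly drawn permutations are studied in [9–11], where the problem is fixed before the permutations are drawn. Here the likelihood may be chosen afterwards, and it need not be quadratic.

## UPDATES AND SCHEDULES

Let $\Psi$ be a negative log-likelihood on $\mathbb R^p$ with a minimizer $\theta^*$. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $p$ exceeds an absolute constant.

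**Definition 1.** *The class $\mathcal C$ consists of the convex differentiable $\Psi$ for which each $\partial_j\Psi$ is 1-Lipschitz in $\theta_j$. The subclass $\mathcal G$ consists of the functions $\Psi(\theta)=\Phi(\mathbf A\theta)$, where $\Phi$ is convex with 1-Lipschitz gradient and the columns $a_j$ of $\mathbf A$ have norm at most 1.*

The class $\mathcal G$ contains the following models. Let $\mathbf X\sim N(\mathbf A\theta,\mathbf I)$ with unit columns. Let the measurement have a density $f(\mathbf y|\mathbf x)$ that is log-concave in $\mathbf x$, as with added Gaussian noise, quantization, or censoring. Then $\Phi$ is convex by Prékopa's theorem [12], and $\nabla^2\Phi=\mathbf I-\mathrm{Cov}(\mathbf X|\mathbf y)\le\mathbf I$.

Take the $j$th signal plus a fraction $\beta\in(0,1]$ of the noise variance as the CDS for $\theta_j$. Its conditional mean is $a_j\theta_j-\beta\nabla\Phi(\mathbf A\theta)$, so the SAGE update is

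$$\theta_j\leftarrow\theta_j-\beta\,\partial_j\Psi(\theta). \tag{1}$$

We study (1) on all of $\mathcal C$, where it lowers $\Psi$ by at least $\beta(\partial_j\Psi)^2/2$.

A *sweep* applies (1) once to each parameter, in some order. A *schedule of period $Q$* repeats a list of $Q$ sweeps. Write $\Delta_K$ for $\Psi-\min\Psi$ after $K$ sweeps. Let $R$ be the initial distance to $\theta^*$, and let $\bar R$ be the largest such distance during those sweeps.

There are two benchmarks on $\mathcal C$. The simultaneous update with $\beta=1/p$ is the EM algorithm of [2] in the models above. Since $\nabla\Psi$ is $p$-Lipschitz [3], it obeys the usual bound for gradient descent. Independent uniform choices of $j$, with $\beta=1$ and $p$ updates counted as one sweep, obey the bound of [3, 4]. The two bounds are

$$\Delta_K^{\rm EM}\le\frac{pR^2}{2K},\qquad E\,\Delta_K^{\rm random}\le\frac{R^2/2+\Delta_0}{K+1}. \tag{2}$$

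## COORDINATEWISE INTERPOLATION

We will design a slow trajectory first and fit a function to it afterwards. For Euclidean smoothness, pairwise inequalities decide exactly when this is possible [13]. Their coordinatewise analogues are used as necessary conditions in [14]. The next lemma shows that they become sufficient at a logarithmic cost. Its proof adapts the convex-envelope formula of [15].

Given triples $(\theta_s,g_s,F_s)$, put $\ell_s(\theta)=F_s+\langle g_s,\theta-\theta_s\rangle$, and define the *margin* $m(s,t)=F_t-\ell_s(\theta_t)$.

**Lemma 1:** *Suppose finitely many triples contain at most $n$ distinct vectors $g_s$, where $n\ge3$. Put $\Lambda=3\log n$. If $m(s,t)\ge\Lambda\|g_s-g_t\|_\infty^2$ for all $s,t$, then some $\Psi\in\mathcal C$ has $\Psi(\theta_t)=F_t$ and $\nabla\Psi(\theta_t)=g_t$ for all $t$.*

Proof: Let $r=2\log n$. Let $\mathcal V_t$ be the set of vectors $(g_s-g_t)/\|g_s-g_t\|_\infty$ with $g_s\ne g_t$, and define

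$$q_t(\theta)=\ell_t(\theta)+\frac1{4\Lambda}\Big(\sum_{v\in\mathcal V_t}|\langle v,\theta-\theta_t\rangle|^r\Big)^{2/r}.$$

We have $\ell_s(\theta)-\ell_t(\theta)=\langle g_s-g_t,\theta-\theta_t\rangle-m(s,t)$. The hypothesis and the inequality $dx-\Lambda d^2\le x^2/(4\Lambda)$ therefore give $\ell_s\le q_t$ for all $s,t$.

For $r\ge2$ one has $\|u+v\|_r^2+\|u-v\|_r^2\le2\|u\|_r^2+2(r-1)\|v\|_r^2$ [16]. Since $n^{2/r}=e$, each $q=q_t$ satisfies

$$q(\theta+\tau e_j)+q(\theta-\tau e_j)-2q(\theta)\le\frac{2(r-1)e}{4\Lambda}\tau^2\le\tau^2 \tag{3}$$

for every coordinate vector $e_j$. The bound (3) passes to $q=\min_tq_t$. It also passes to the convex envelope

$$\Psi(\theta)=\inf\Big\{\sum_i\lambda_iq(z_i):\ \theta=\sum_i\lambda_iz_i\text{ is a convex combination}\Big\},$$

as one sees by shifting every $z_i$ by $\pm\tau e_j$.

Now $\ell_t\le\Psi\le q_t$. Hence $\Psi$ is finite, with value $F_t$ and subgradient $g_t$ at $\theta_t$. By convexity and (3), each partial derivative exists and is 1-Lipschitz along its own axis. A finite convex function with all its partial derivatives is differentiable. □

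## A BARRIER FOR FIXED SCHEDULES

**Theorem 1:** *For every schedule of period $Q\le e^{cp}$, every $\beta\in(0,1]$, and every $K\ge1$, there are $\Psi\in\mathcal C$ and a starting point with $R>0$ such that*

$$\Delta_K\ \ge\ \frac{\Delta_0}{2}\ \ge\ \frac{c\,pR^2}{K\log(pQ)}.$$

*If $K\ge\sqrt p$, then also $\bar R\le2R$.*

Taking $Q=K$ covers any predetermined sequence of at most $e^{cp}$ sweeps. The function depends on the schedule, on $\beta$, and on $K$. We claim only that it lies in $\mathcal C$, and not that it arises from Gaussian complete data.

In the construction, the coordinates oscillate in a pattern that encodes the current position in the schedule. The gradient uses this pattern to be small on the coordinates about to be updated and large on the others. A slow common drift pays for the oscillation.

Proof: Extend the schedule periodically to all $t\in\mathbb Z$, and let update $t$ visit coordinate $i_t$. Put $T=2Qp$ and $\Lambda=3\log(T+1)$. We construct triples $(\theta(s),g(s),F(s))$, with $F(0)=0$ and $g$ of period $T$, and numbers $\Gamma,D>0$, such that:

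- (A) $\theta(t+1)=\theta(t)-\beta g_{i_t}(t)e_{i_t}$.
- (B) $m(s,s')\ge\Lambda\|g(s)-g(s')\|_\infty^2$ for all $s,s'$.
- (C) $\sum_jg_j(s)=\Gamma$ for all $s$.
- (D) $-D\le F(s)\le0$ and $\Lambda\|g(s)\|_\infty^2\le D$ for $0\le s\le Kp$, and $D=O(K\Lambda\Gamma^2/p^2)$.

These properties suffice. To the triples with $0\le s\le Kp$, adjoin $(\theta^*,0,-2D)$, where $\theta^*=\theta(0)-(3D/\Gamma)\mathbf 1$. The new margins are $F(s)+2D$ and $D+m(s,0)$, and both are at least $D$. So Lemma 1 gives a function $\Psi\in\mathcal C$ minimized at $\theta^*$. By (A), its iterates are the $\theta(s)$. Finally,

$$\Delta_0=2D,\qquad \Delta_K\ge D,\qquad R^2=9pD^2/\Gamma^2=O(DK\Lambda/p).$$

The construction uses small absolute constants $\eta,\varepsilon,\kappa$ and a large absolute constant $M$, chosen last. Below, $c$ and $C$ do not depend on these four. Put

$$G=\sqrt{\kappa p/(\beta\Lambda)}.$$

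If $\beta G<M$, then $\beta<M^2\Lambda/(\kappa p)$. In this case take $g(s)=\mathbf 1$, $\theta(0)=0$, $F(s)=-\beta s$, $\Gamma=p$, and $D=M^2K\Lambda/\kappa$. All margins vanish, (A)–(D) hold, and $\bar R=R$.

From now on assume $\beta G\ge M$, and put

$$\Gamma=\eta Gp,\qquad D=25Kp/\beta,\qquad \omega=100/(\eta M)\le1,\qquad b=p/100.$$

*Step 1: bursts.* Two visits to the same coordinate at most $4b$ apart form one *burst*. Every other visit is a burst by itself. This is well defined, because any three visits to a coordinate span more than $p$ updates.

Let $t_B\le t_B'$ be the first and last visits of a burst $B$. On its *core* $[t_B-b,t'_B+b]$, define

$$\phi_B(s)=7-(s-t_B)/b\in[2,8].$$

On each side of the core, let $\phi_B$ fall linearly to zero over a further distance $b$. For a given coordinate, these functions have disjoint supports.

*Step 2: iterates and values.* Number the bursts of coordinate $j$ consecutively. An even number $n_j$ of them begin in each period of length $T$. Let

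$$P_{jn}=\chi_j(-1)^n\zeta_{jn},\qquad \chi_j\in\{-1,1\},\quad\zeta_{jn}\in\{1,2\},$$

where $\zeta_{jn}$ has period $n_j$ in $n$. These values are chosen in Step 3.

Take periodic numbers $\tau_B\in[0,1]$. For the $n$th burst $B$ of $j$, and for $t\in B$, set

$$\xi_B=\frac{P_{j,n-1}-P_{jn}+\tau_B}{\sum_{t\in B}\phi_B(t)},\qquad h_t=\xi_B\phi_B(t),\qquad \bar g_t=\frac{\xi_B\phi_B(t+\frac12)}\beta .$$

Then $\xi_B$ has the sign of $P_{j,n-1}$. Also $1/14\le|\xi_B|\le1$ and $|h_t|\le5$. Define $F$ by

$$F(t)-F(t+1)=h_t\bar g_t\in(0,25/\beta].$$

Let $B^-$ be the preceding burst of $j$, so that $t_B-t_{B^-}\le3p$. The quantities $(F(t_{B^-})-F(t_B))/\Gamma$ are periodic, lie in $[0,\omega]$, and depend continuously on the $\tau_B$. By Brouwer's theorem we can choose each $\tau_B$ equal to the corresponding quantity.

We may then define $\theta(t+1)=\theta(t)-h_te_{i_t}$, normalized so that $\theta_j=P_{jn}+F(t_B)/\Gamma$ just after every burst $B$. Consequently

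$$\theta(s)=P(s)+\frac{F(s)}\Gamma\mathbf 1+r(s),\qquad 0\le r_j(s)\le\omega, \tag{4}$$

where $P$ and $r$ have period $T$. Here $P_j(s)=P_{jn}$ between bursts $n$ and $n+1$. Between the two visits of a burst, $P_j(s)$ is a convex combination of the adjacent values. Its weights depend only on the schedule and are at least $3/10$.

*Step 3: the pattern.* Let $I_j$ be the union of the intervals $[t_B,t'_B+1]$ over the bursts of $j$. Put

$$w_j(s)=\mathrm{dist}(s,I_j)/p\in[0,1].$$

If $w_j(s)<1/50$, then $j$ has a visit within $2b+1$ of $s$. Hence

$$w_j(s)\ge1/50\quad\text{for all but at most }p/20\text{ coordinates}. \tag{5}$$

For $|s-s'|\le T/2$, let $J$ be the set of coordinates updated between states $s$ and $s'$. Put

$$W=\sum_{j\in J}w_j(s),\qquad Y_j=P_j(s)\big(P_j(s)-P_j(s')\big).$$

We claim that the pattern can be chosen so that, for all such $s,s'$,

$$\Big|\sum_jw_j(s)P_j(s)\Big|\le\eta p,\qquad \sum_{j\in J}w_j(s)Y_j\ge\frac W{40}-C\Lambda. \tag{6}$$

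Draw the $\chi_j$, and one period of the $\zeta_{jn}$, independently and uniformly. By Hoeffding's inequality, the first bound fails for some $s$ with probability at most $2Te^{-\eta^2p/8}$. This is below $1/2$ when $p$ is large and $(\log Q)/p$ is small enough.

For the second bound, note that $EP_{jn}(P_{jn}-P_{jn'})\ge1/4$ when $0<|n-n'|\le n_j/2$. So $EY_j\ge1/20$ whenever $j\in J$ and $w_j(s)>0$. Since $|Y_j|\le8$, the choice $\lambda=1/2560$ gives

$$Ee^{-\lambda w_jY_j}\le1-\lambda w_j/20+64\lambda^2w_j\le e^{-\lambda w_j/40}.$$

The $Y_j$ are independent. Thus the second bound, with $C=1/\lambda$, fails for a given pair with probability at most $e^{-\Lambda}=(T+1)^{-3}$. Up to periodicity there are $T(T+1)$ pairs, and the claim follows.

*Step 4: gradients.* Define

$$g_j(s)=u_j(s)+G\,w_j(s)\big(P_j(s)+\alpha(s)\big),\qquad u_j(s)=\frac1\beta\sum_{B\text{ of }j}\xi_B\phi_B(s),$$

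where the scalar $\alpha(s)$ is chosen to make (C) hold. At a visit $t$ to $j$ we have $w_j(t)=0$, so $g_j(t)=h_t/\beta$. This proves (A).

We have $|u_j|\le C/\beta\le CG/M$, and (5) gives $\sum_jw_j\ge p/60$. Hence (6) gives $|\alpha|\le C\eta<1$ once $M\ge1/\eta$.

The value $P_j$ changes only across updates at both ends of which $w_j=0$. So $w_j$, $w_jP_j$, and $u_j/G$ each change by at most $C/p$ per update, and the same then holds for $\alpha$. Therefore

$$\|g(s)\|_\infty\le CG,\qquad\|g(s)-g(s')\|_\infty\le CG\min\{1,|s-s'|/p\}. \tag{7}$$

Since $\Lambda G^2=\kappa p/\beta$, property (D) follows for small $\kappa$.

*Step 5: margins.* By (4) and (C),

$$m(s,s')=\big\langle g(s),\,P(s)-P(s')+r(s)-r(s')\big\rangle. \tag{8}$$

This has period $T$ in $s'$, so we may assume $d=|s-s'|\le T/2$. By (7), property (B) will hold for small $\kappa$ once we show

$$m(s,s')\ge c\,(p/\beta)\min\{1,d/p\}^2. \tag{9}$$

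Let $\sigma$ be the sign of $s'-s$. Directly from the definitions, $m=m_1+m_0$, where

$$m_1=\sigma\sum_th_t\big(u_{i_t}(s)-\bar g_t\big),$$

$$m_0=G\sum_{j\in J}w_j(s)\big(P_j(s)+\alpha(s)\big)\big(\theta_j(s)-\theta_j(s')\big).$$

The first sum runs over the updates between $s$ and $s'$. Call such an update *good* if the core of its burst contains $s$, and *bad* otherwise. Every update within $b$ of $s$ is good. A good update contributes

$$\frac{h_t\xi_B\,|t+\frac12-s|}{\beta b}\ge \frac{c\,|t+\frac12-s|}{\beta p}$$

to $m_1$. A bad update contributes at least $-C/\beta$. There are three cases.

(i) *Suppose $d\le b$.* All updates are good, so $m_1\ge cd^2/(\beta p)$. If $j\in J$ and $w_j(s)>0$, its updates belong to one burst adjacent to $s$. The signs of the $P_{jn}$ alternate, so $\theta_j(s)-\theta_j(s')$ has the sign of $P_j(s)$ in either direction of time. Since $|P_j(s)|\ge1>|\alpha(s)|$, we get $m_0\ge0$. This proves (9).

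(ii) *Suppose $b<d\le p/2$.* By (4), $\theta_j(s)-\theta_j(s')$ is within $2\omega$ of $P_j(s)-P_j(s')$. For small $\eta$ and $\omega$, (6) gives

$$m_0\ge G\big(W/40-C(\eta+\omega)W-C\Lambda\big)\ge GW/80-CG\Lambda .$$

Suppose $j$ has a bad update. Then $s$ cannot lie in the interval $[t_B,t'_B+1]$ of a two-visit burst of $j$, because three visits would then span fewer than $p$ updates. So either $w_j(s)\ge\varepsilon$, or $j$ has a visit within $\varepsilon p+1$ of $s$.

At most $W/\varepsilon+3\varepsilon p$ coordinates therefore have bad updates, and each has at most two. The $\lfloor b\rfloor$ updates nearest to $s$ are good. Hence

$$m_1\ge\frac{cp}\beta-\frac C\beta\Big(\frac W\varepsilon+\varepsilon p\Big).$$

Take $\varepsilon$ small, and then $M\ge80C/\varepsilon$. Since $\beta G\ge M$, we obtain $m\ge cp/\beta-CG\Lambda$. Finally $G\Lambda\le G^2\Lambda=\kappa p/\beta$, which proves (9) for small $\kappa$.

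(iii) *Suppose $d>p/2$.* Now $|J|\ge p/4$, so (5) gives $W\ge p/250$. From (8) and (6), for large $M$,

$$m\ge G\big(W/80-C\Lambda-C\omega p-Cp/M\big)\ge cGp-CG\Lambda .$$

Since $G\ge1/\beta$, (9) follows as in (ii).

This establishes (A)–(D). It remains to bound $\bar R$. By (4), each entry of $\theta(s)-\theta^*$ has size at most $5+3D/\Gamma$. Also $D/\Gamma=25K/(\eta\beta G)\ge25K/\sqrt p$. Hence $\bar R\le2R$ when $K\ge\sqrt p$. □

For $K\ge p$, comparison with (2) shows that random selection has smaller expected error on this very function, by a factor of at least $cp/\log(pQ)$.

The bound is sharp up to its logarithm. On $\mathcal C$, each $\partial_j\Psi$ is 1-Lipschitz in the $\ell_1$ norm, because a mollified Hessian is nonnegative definite with diagonal at most 1. Let $S$ be the sum of the squared partial derivatives used in a sweep. The gradient at the start of the sweep then has norm at most $(1+\beta p)\sqrt S$. With $\beta=1/p$, every sweep lowers $\Psi$ by at least $\|\nabla\Psi\|^2/(8p)$, which gives $\Delta_K\le8p\bar R^2/K$.

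## GAUSSIAN COMPLETE DATA

On the class $\mathcal G$ the barrier disappears, although $\Phi$ still ranges over an infinite-dimensional family.

**Theorem 2:** *Let $\beta=1$, and draw $2p$ independent uniformly random sweeps once.*

*(a) With probability at least $1-1/p$, the resulting schedule of period $2p$ satisfies*

$$\Delta_K\le C\bar R^2(\log p)^8/K$$

*simultaneously for all $\Psi\in\mathcal G$ having a minimizer, all starting points, and all $K\ge2p$.*

*(b) Suppose $\mathbf A$ is fixed before the draw, and only the first two sweeps are repeated. With probability at least $1-1/p$, the same bound holds with $(\log p)^4$, simultaneously for all $\Phi$ for which $\Psi$ has a minimizer, all starting points, and all $K\ge20\log p$.*

We group the sweeps into consecutive pairs. Restricting $\Phi$ to the range of $\mathbf A$ lets us assume $a_j\in\mathbb R^p$.

To draw a pair, put $N=2p^5$. Give each $j$ independent uniform time slots $s_j\in\{0,\dots,N/2-1\}$ and $s'_j\in\{N/2,\dots,N-1\}$. Update in order of slots, breaking ties at random. With probability at least $1-p^{-2}$, none of the $p$ pairs has a tie.

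Expand any path $v_0,\dots,v_{N-1}$ in $\mathbb R^p$ in cosines, and define its conjugate path $z$:

$$v_s=\hat v_0+\sum_{\nu=1}^{N-1}\hat v_\nu\cos\frac{\pi\nu(s+\frac12)}N,\qquad z_s=\sum_{\nu=1}^{N-1}\hat v_\nu\sin\frac{\pi\nu(s+1)}N .$$

With $\sigma_\nu=N\sin(\pi\nu/2N)\ge\nu$, put

$$V=\sum_{\nu\ge1}\sigma_\nu\|\hat v_\nu\|^2,\qquad \mathcal E=\sum_{\nu\ge1}\|\mathbf A'\hat v_\nu\|^2 .$$

Define $\hat S_1,\dots,\hat S_5$ as $\sum_j\langle a_j,\cdot\rangle^2$, evaluated respectively at

$$v_{s_j}-v_{s_j'},\qquad v_{s_j}-\hat v_0,\qquad v_{s'_j}-\hat v_0,\qquad z_{s_j},\qquad z_{s'_j}. \tag{10}$$

Let $S_i$ be the mean of $\hat S_i$ over the slots, with the path held fixed. Orthogonality gives $S_2+S_3=S_4+S_5=\mathcal E$. The means of $v_s-\hat v_0$ over the two halves are opposite, so $S_1\ge\mathcal E$.

**Definition 2.** *A pair of sweeps without ties is $\rho$-faithful for $\mathbf A$ if, for every path and every $i$,*

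$$\hat S_i\le50S_i+\rho V,\qquad S_i\le50\hat S_i+\rho V. \tag{11}$$

**Lemma 2:** *Suppose a pair is $\rho$-faithful for $\mathbf A$, with $\rho\ge1$. Take any $\Phi$ and any starting point, and let $\delta$ be the decrease of $\Psi$ over the pair. Then some iterate of the pair has $\|\nabla\Psi\|^2\le C\rho^2\delta$.*

Proof: Let $x_s$ be the value of $\mathbf A\theta$ before slot $s$, and let $v_s=\nabla\Phi(x_s)$. The two steps of coordinate $j$ are $h_j=\langle a_j,v_{s_j}\rangle$ and $h_j'=\langle a_j,v_{s_j'}\rangle$. Put $H=\sum_j(h_j^2+h_j'^2)\le2\delta$. Since $\hat S_1\le2H$, (11) gives

$$\mathcal E\le100H+\rho V. \tag{12}$$

Let $\mathbf L$ be the Laplacian of the path graph on the slots. The cosines above are its eigenvectors, with eigenvalues $4\sin^2(\pi\nu/2N)$. The matrices $e^{-t\mathbf L}$ are stochastic, and

$$\mathbf L^{1/2}=\frac1{2\sqrt\pi}\int_0^\infty(\mathbf I-e^{-t\mathbf L})\,t^{-3/2}\,dt .$$

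So $\mathbf L^{1/2}$ has zero row sums and off-diagonal entries $-k_{ss'}\le0$.

A convex function with 1-Lipschitz gradient satisfies $\langle x_s-x_{s'},v_s-v_{s'}\rangle\ge\|v_s-v_{s'}\|^2$. Therefore

$$\begin{aligned}V=\sum_{s<s'}k_{ss'}\|v_s-v_{s'}\|^2&\le\sum_{s<s'}k_{ss'}\langle x_s-x_{s'},v_s-v_{s'}\rangle\\&=\sum_{\nu\ge1}\sigma_\nu\langle\hat x_\nu,\hat v_\nu\rangle=\sum_{s=0}^{N-2}\langle x_s-x_{s+1},z_s\rangle .\end{aligned}$$

Since $z_{N-1}=0$, the last sum equals $\sum_j(h_j\langle a_j,z_{s_j}\rangle+h_j'\langle a_j,z_{s_j'}\rangle)$. By Cauchy–Schwarz, (11), and (12),

$$V^2\le H(\hat S_4+\hat S_5)\le CH(H+\rho V).$$

Hence $V\le C\rho H$ and $\mathcal E\le C\rho^2H$. It follows that $\|\mathbf A'\hat v_0\|^2\le2H+2\hat S_2\le C\rho^2H$. The average of $\|\nabla\Psi\|^2$ over the slots is $\|\mathbf A'\hat v_0\|^2+\mathcal E/2$, which proves the claim. □

**Lemma 3:** *With probability at least $1-1/p$, for every $\mathbf A$ at least half of the $p$ pairs are $C(\log p)^4$-faithful. For a fixed $\mathbf A$, a single pair is $C(\log p)^2$-faithful with probability at least $1-1/p$.*

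Proof: Let $\mathbf U$ have columns $\sqrt{\sigma_\nu}\,\hat v_\nu$ for $\nu\ge1$, so that $\|\mathbf U\|_F^2=V$. Each vector in (10) has the form $\mathbf U\psi(s_j,s_j')$. Here $\psi$ is one of five fixed maps, and $\|\psi\|^2\le4\sum_\nu1/\nu\le C\log p$.

We use the following Chernoff bound. If $0\le\mathbf X_j\le\mathbf I$ are independent matrices of size $n$, then with probability at least $1-2ne^{-u}$,

$$\sum\mathbf X_j\le2\sum E\mathbf X_j+u\mathbf I,\qquad\sum E\mathbf X_j\le2\sum\mathbf X_j+2u\mathbf I. \tag{13}$$

This is Markov's inequality applied to the estimate of [17],

$$E\,\mathrm{tr}\exp\Big(\tau\sum\mathbf X_j-(e^\tau-1)\sum E\mathbf X_j\Big)\le n,\qquad \tau=\pm1 .$$

For fixed $\mathbf A$, each $\hat S_i$ is a sum of independent nonnegative quadratic forms in $\mathbf U$. They have norm at most $C\log p$ and size at most $pN$. Taking $u=C\log p$ in (13) proves the second assertion.

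The first assertion needs a uniform estimate of the kind used for max-norm matrix completion [18]. Fix one map $\psi$, rescaled to have norm at most 1. Consider all arrays

$$Z(j,k,o)=\langle a_j,\mathbf U_k\psi(o)\rangle,\qquad\|a_j\|\le1,\quad\|\mathbf U_k\|_F\le1,$$

where $j,k\le p$ and $o$ ranges over pairs of slots. For $1/(2p)<\gamma\le1$, we cover these arrays to within $\gamma/4$ in the maximum norm, in three stages.

First, apply the Johnson–Lindenstrauss lemma [19] to the polynomially many vectors $a_j$ and $\mathbf U_k\psi(o)$, and to the columns of the $\mathbf U_k$. It gives a linear map $\Pi$ into dimension $C\gamma^{-2}\log p$. This map at most doubles their lengths and changes their inner products by at most $\gamma/12$.

Second, round each $\Pi a_j$ to a point $\tilde a_j$ in a fixed $(\gamma/24)$-net of the ball of radius 2. This adds an error of at most $\gamma/12$.

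Third, approximate each $\Pi\mathbf U_k$ by the perceptron argument of [20]. Start from $\tilde{\mathbf U}=0$. While some $\mathbf F=\tilde a_j\psi(o)'$ has $|\langle\Pi\mathbf U_k-\tilde{\mathbf U},\mathbf F\rangle|>\gamma/12$, add $\pm(\gamma/48)\mathbf F$ with the matching sign. Each addition lowers $\|\Pi\mathbf U_k-\tilde{\mathbf U}\|_F^2$ by at least $\gamma^2/576$. So there are at most $C\gamma^{-2}$ additions, each with polynomially many choices.

The resulting cover has at most $\exp(Cp\gamma^{-2}\log^2p)$ arrays $\tilde Z$. If $\tilde Z$ approximates $Z$, then

$$\{|Z|\ge\gamma\}\subset\{|\tilde Z|\ge3\gamma/4\}\subset\{|Z|\ge\gamma/2\}.$$

The drawn slots sample one entry independently for each $(j,k)$. Apply the scalar case of (13), with $u=Cp\gamma^{-2}\log^2p$, to the number of sampled entries in the middle set. With probability at least $1-p^{-2}$, the bounds hold for all five maps, all dyadic $\gamma$, and all $\tilde Z$.

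For $|z|\le1$, sums over these values of $\gamma$ satisfy

$$z^2\le p^{-2}+\sum_\gamma4\gamma^21_{|z|\ge\gamma},\qquad\sum_\gamma4\gamma^21_{|z|\ge\gamma/2}\le22z^2 .$$

Hence the sampled sum of $Z^2$ and its mean are each at most 44 times the other, plus $Cp\log^3p$. Undoing the rescaling of $\psi$ turns the additive term into $Cp\log^4p$.

Suppose that, for some $\mathbf A$, more than half of the pairs are not $\rho$-faithful. Then one of the ten inequalities (11) fails for more than $p/20$ pairs. Choose a violating $\mathbf U_k$ of unit norm for each of these, and $\mathbf U_k=0$ for the rest. Summing the violations gives $\rho p/20<Cp\log^4p$. This is impossible when $\rho$ is a large enough multiple of $\log^4p$. □

Proof of Theorem 2: Let a faithful pair reduce the error from $\Delta$ to $\Delta'$. We may assume $\Delta'>0$. By monotonicity, convexity, and Lemma 2,

$$\Delta'^2\le B(\Delta-\Delta'),\qquad B=C\rho^2\bar R^2.$$

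So either $\Delta'\le\Delta/2$, or $1/\Delta'-1/\Delta\ge1/(2B)$. Other sweeps do not increase the error. After $n$ faithful pairs it is therefore at most

$$\max\{2^{-n/2}\Delta_0,\ 4B/n\},\qquad\text{where }\Delta_0\le p\bar R^2/2 .$$

By Lemma 3, in (a) we have $n\ge K/8$ and $\rho=C\log^4p$. In (b) we have $n=\lfloor K/2\rfloor$ and $\rho=C\log^2p$. In the stated ranges of $K$, the first term is at most $C\bar R^2/K$. □

Separate curvature bounds thus guarantee a large gain over EM under random selection, but only a logarithmic gain under any schedule of polynomial period. A joint Gaussian CDS with a log-concave channel is enough to let a fixed schedule recover the gain, up to logarithms. Adaptive orders, variable step sizes, and constrained parameters are not covered, and the schedule of Theorem 2 is obtained by a random draw rather than by a formula.
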